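\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\UL}{\mathrm{UL}}
\newcommand{\DL}{\mathrm{DL}}

\begin{document}

\title{An Elementary Proof of the Optimality of Threshold Based
Strategies for Long-term Temporal Fair Full-duplex Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A full-duplex (FD) base station can serve an uplink and a downlink user
in the same time-slot. Under temporal fairness, each user's fraction of
the slots in each direction must lie between prescribed bounds. The main
theorem of Shahsavari, Shirani, Khojastepour and Erkip states that, for
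feasible long-term demands, the system utility is maximized by a
threshold based strategy. The performance values in their model are
bounded, jointly continuous, and independent and identically distributed
over time. In this paper, a short and self-contained proof of the theorem
is given. The thresholds are read off from a minimizer of the Lagrangian
dual function, and a truncation shows that a minimizer exists. No
topological existence theorem, strong duality theorem or strict
feasibility condition is used. Equality demands, inequality demands and
demands on the boundary of the feasible region are covered by one
argument. It is also shown that joint continuity can be dropped if ties
may be broken at random.
\end{abstract}

\section{Introduction}

In each time-slot, the scheduler of a full-duplex (FD) cell activates an
uplink (UL) user, a downlink (DL) user, or one of each. The sum-rate of
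each choice varies with the channels. An opportunistic scheduler exploits
this variation, while temporal fairness limits how often each user may be
served. A \emph{threshold based strategy} (TBS) attaches a constant to
each user in each direction, and makes the choice for which the sum-rate
plus the constants of the active users is largest. Shahsavari, Shirani,
Khojastepour and Erkip \cite[Theorem 3]{FD} showed that some TBS is
optimal whenever the long-term demands are feasible, in a model with
bounded, jointly continuous performance values which are independent and
identically distributed (i.i.d.) over time.\footnote{A journal version
appeared as \cite{FDJ}. All numbering and comparisons here refer to the
arXiv text \cite{FD}, the only version consulted.}

It is easy to see that a TBS which meets equality demands is optimal for
them. The argument goes back to the work of Liu, Chong and Shroff on
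half-duplex (HD) systems \cite{LCS}. The difficulty is to show that
suitable thresholds exist. The proof outlined in \cite[Appendix C]{FD}
regards equality demands as a nonlinear system in the thresholds. It
applies an extension of the Poincar\'e--Miranda theorem \cite{FG}, and
checks the boundary conditions with an auxiliary HD scheduler. This
follows the treatment of non-orthogonal multiple access in \cite{NOMA},
where inequality demands require a further discretization of the feasible
region.

In other fields, rules of this form are found by convex optimization.
Aurenhammer, Hoffmann and Aronov \cite{AHA} obtain power diagrams with
cells of prescribed sizes by optimizing over the weights. Chzhen, Hebiri
and Taturyan \cite[Lemma 2.1]{CHT} treat classification under linear
constraints with the dual function used below. They rely on weak-$*$
compactness and Lagrange duality, and assume strict feasibility, which
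fails for equality demands and for demands that force FD operation. The
closest result without that assumption is due to Bansil and Kitagawa
\cite{BK}, on semi-discrete optimal transport with a convex fee on the
target masses. It uses Fenchel--Rockafellar and Kantorovich duality, and
gains compactness from $c$-transforms. In scheduling terms it yields one
offset per virtual user, and another duality step would be needed to split
the offsets into UL and DL thresholds.

We take the idea of optimizing over the offsets from \cite{AHA}, and the
upper bound on the utility from \cite{LCS}. Our truncation is an
elementary relative of the $c$-transform step in
\cite[Proposition 3.5]{BK}. What we add is to carry it out inside a
finitely generated cone, from whose points UL and DL thresholds can be
recovered directly. The paper makes the following contributions:
\begin{itemize}
\item We prove \cite[Theorem 3]{FD} for every set of virtual users and all
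feasible demands. Beyond linear algebra, the proof uses only the extreme
value theorem in Euclidean space, bounded convergence, and the strong law
of large numbers.
\item We show that, with random tie-breaking, the conclusion holds for all
bounded i.i.d.\ performance matrices. This extension, and only this one,
also uses von Neumann's minimax theorem.
\end{itemize}

\textit{Notation:} We write $[n]=\{1,\dots,n\}$, and $x\cdot y$ for the
inner product. Inequalities and limits of vectors are componentwise. A unit
vector means a standard basis vector.

\section{System Model}
\label{sec:model}

We recall the part of the model of \cite{FD} on which the theorem depends.
The cell has $n$ users and a nonempty set of \emph{virtual users}
$\V\subseteq\{\vv_{i,j}\mid i,j\in[n]\cup\{0\}\}$. Here $\vv_{i,j}$ serves
user $i$ in UL and user $j$ in DL, and the index $0$ marks an idle
direction. The activation vector $a(\vv_{i,j})\in\{0,1\}^{2n}$ is indexed
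by $\{\UL,\DL\}\times[n]$. It has a one at $(\UL,i)$ if $i\neq0$, a one at
$(\DL,j)$ if $j\neq0$, and zeros elsewhere.

\subsection{System Utility}

\begin{Definition}[\bf Performance Matrix]
The utility of activating $\vv$ in slot $t$ is denoted by $R_t(\vv)$. The
performance matrices $R_t=(R_t(\vv))_{\vv\in\V}$, $t\in\mathbb{N}$, are
i.i.d.\ copies of a bounded random matrix $R$. We call $R$ jointly
continuous if its entries have a joint density.
\end{Definition}

Boundedness is assumed in \cite[Appendix C]{FD} and in
\cite[Remark 1]{NOMA}. It cannot be omitted, as Remark~\ref{rem:example}
shows. Adding one constant to all entries shifts the utility of every
strategy equally, so we assume throughout that
\begin{equation}
0\le R(\vv)\le M,\qquad \vv\in\V. \label{eq:bounded}
\end{equation}

\subsection{Opportunistic Temporal Fair Scheduling}

A strategy $Q$ chooses $Q_t\in\V$ from $R_1,\dots,R_t$, possibly at
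random. Its temporal shares and average utility after $t$ slots are
\[
A^Q_t=\frac1t\sum_{k=1}^t a(Q_k),\qquad
U^Q_t=\frac1t\sum_{k=1}^t R_k(Q_k).
\]
The lower and upper temporal demands in both directions are collected in
$\underline w,\overline w\in\mathbb{R}^{2n}$. Equality demands are the case
$\underline w=\overline w$.

\begin{Definition}[\bf Long-term Fairness]
A strategy $Q$ is fair (an $\infty$-scheduler) if, almost surely,
\[
\underline w\le\liminf_{t\to\infty}A_t^Q
\le\limsup_{t\to\infty}A_t^Q\le\overline w .
\]
\end{Definition}

\begin{Remark}
The limits are left implicit in \cite{FD}. The upper demands have to
constrain the limit superior. Otherwise, alternating between two HD virtual
users in rapidly growing blocks would meet the all-zero demands, which are
infeasible by \cite[Theorem 1]{FD}.
\end{Remark}

\section{Feasibility of Temporal Demands}

We need only the following weak form of feasibility.

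\begin{Definition}[\bf Feasible Demands]
\label{def:feasible}
The demands are feasible if the averages $\frac1t\sum_{k=1}^t a(\vv_k)$
over finite lists $\vv_1,\dots,\vv_t\in\V$ come arbitrarily close to the
box $\{w\mid\underline w\le w\le\overline w\}$.
\end{Definition}

This holds if a fair strategy exists. It also holds if the box contains a
share vector attained over a finite window, or a limit of such vectors.
Hence it covers all demands which are feasible in the sense of
\cite[Definition 3]{FD}.

To treat all the constraints alike, define the \emph{slack} of a virtual
user and the average slack of a strategy by
\[
c(\vv)=\big(a(\vv)-\underline w,\ \overline w-a(\vv)\big)
\in\mathbb{R}^{4n},\qquad
C^Q_t=\frac1t\sum_{k=1}^t c(Q_k).
\]
Then $Q$ is fair if and only if $\liminf_t C_t^Q\ge0$ almost surely.
Feasibility will be used only through the inequality
\begin{equation}
\max_{\vv\in\V}\ \mu\cdot c(\vv)\ge0
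\qquad\text{for all }\mu\in\mathbb{R}^{4n},\ \mu\ge0. \label{eq:feas}
\end{equation}
To verify it, fix $\epsilon>0$ and take a list whose average slack is at
least $-\epsilon$ in every component. The maximum in \eqref{eq:feas} is at
least the average of $\mu\cdot c(\vv_k)$ over the list, which is at least
$-\epsilon\|\mu\|_1$. Now let $\epsilon\to0$.

\section{Threshold Based Strategies}

\subsection{Scheduling with Jointly Continuous Performance Values}

\begin{Definition}[\bf TBS \cite{FD}]
The TBS with thresholds $\lambda\in\mathbb{R}^{2n}$ chooses
\[
Q_t\in\argmax_{\vv_{i,j}\in\V}
\big\{R_t(\vv_{i,j})+\lambda_{\UL,i}+\lambda_{\DL,j}\big\},
\]
where $\lambda_{\UL,0}=\lambda_{\DL,0}=0$. Unless stated otherwise, ties
are resolved by a fixed ordering of $\V$.
\end{Definition}

For $\mu=(\alpha,\beta)$ with $\alpha,\beta\in\mathbb{R}^{2n}$, let
\[
L(\mu,R)=\max_{\vv\in\V}\big\{R(\vv)+\mu\cdot c(\vv)\big\},\qquad
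g(\mu)=\E\,L(\mu,R).
\]
If $\lambda=\alpha-\beta$, then
\begin{equation}
\mu\cdot c(\vv_{i,j})=\lambda_{\UL,i}+\lambda_{\DL,j}
+(\beta\cdot\overline w-\alpha\cdot\underline w). \label{eq:split}
\end{equation}
The last term is the same for all virtual users. So the TBS with thresholds
$\alpha-\beta$ chooses a virtual user attaining the maximum in
$L(\mu,R_t)$. The next statement is \cite[Theorem 3]{FD}, together with a
description of the thresholds and of the optimal utility.

\begin{Theorem}
\label{thm:main}
Let the performance matrices be i.i.d., bounded and jointly continuous, and
let the demands be feasible. Then $g$ attains its minimum over $\mu\ge0$.
For any minimizer $\mu^*=(\alpha,\beta)$, the TBS $Q^*$ with thresholds
$\alpha-\beta$ is fair, and every fair strategy $Q$ satisfies
\[
\limsup_{t\to\infty}U_t^Q\ \le\ g(\mu^*)\ =\ \lim_{t\to\infty}U_t^{Q^*}
\qquad\text{almost surely.}
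\]
In particular, an optimal TBS exists.
\end{Theorem}

Appendix~\ref{app:main} contains the complete proof. Its main point is the
existence of $\mu^*$, for which we look at the offsets $\mu\cdot c(\vv)$
instead of at $\mu$. An offset above $M$ makes $g(\mu)$ larger than $g(0)$.
An offset below $-M$ belongs to a virtual user which is never chosen, by
\eqref{eq:feas}, and can be raised to $-M$ at no cost. This confines the
minimization to a compact set.

\begin{Remark}
\label{rem:example}
Let $n=2$, let $\V$ consist of all $\vv_{i,j}$ with $i\ne j$, and let all
lower and upper demands equal $1/2$. Alternating between $\vv_{1,2}$ and
$\vv_{2,1}$ is fair. The four shares must sum to two, so a fair strategy
uses the HD modes in a vanishing fraction of the slots.

Adding $r>0$ to every component of $\alpha$ leaves the FD offsets unchanged
and lowers the HD offsets by $r$, so it never increases $g$. Thus the
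minimizing thresholds form an unbounded set, and compactness of the
sublevel sets of $g$ is not available.

The example also shows that the theorem fails without boundedness. If the
entries of $R$ are independent exponential variables, then every TBS
chooses an HD mode with a fixed positive probability, so no TBS is fair.
\end{Remark}

\subsection{Scheduling in the Presence of Ties}

Truncated or quantized rates have atoms, so ties can occur with positive
probability. The perturbation method of \cite[Section VI]{NOMA} then comes
arbitrarily close to the optimal utility. The optimum itself is reached by
breaking ties at random, as in the HD setting of \cite{LCS}. A
\emph{tie-breaking rule} assigns to each nonempty $\mathsf S\subseteq\V$ a
distribution on $\mathsf S$. Whenever $\mathsf S$ is the set of maximizers,
the TBS makes an independent draw from that distribution.

\begin{Theorem}
\label{thm:ties}
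Let the performance matrices be i.i.d.\ and bounded, and let the demands be
feasible. Then the conclusions of Theorem~\ref{thm:main} hold, provided
that $Q^*$ uses a suitable tie-breaking rule, which may depend on $\mu^*$.
\end{Theorem}

Only one step of the proof changes; see Appendix~\ref{app:ties}.

\section{Conclusion}

For bounded, jointly continuous, i.i.d.\ performance matrices and feasible
long-term demands, we have obtained an optimal TBS by minimizing one
continuous function on one compact set. Fairness and optimality follow from
the first-order conditions at the minimizer. The FD structure enters only
through \eqref{eq:split}, so the same proof applies when virtual users are
arbitrary sets of users, as in \cite{NOMA}. The online algorithm and the
short-term fair strategies of \cite{FD} are separate matters and have not
been considered here.

\appendices

\section{Proof of Theorem~\ref{thm:main}}
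\label{app:main}

We use one textbook fact, and include Carath\'eodory's argument for it.

\begin{Lemma}
\label{lem:cone}
The set of nonnegative combinations of finitely many vectors in a Euclidean
space is closed.
\end{Lemma}

\begin{proof}
Write a point of the set as a positive combination of as few of the vectors
as possible. These are linearly independent, since otherwise we could
subtract a multiple of a linear relation among them until a coefficient
first reaches zero. The set is therefore a finite union of images of closed
orthants under injective linear maps, and each such image is closed.
\end{proof}

\textit{Step 1: The minimum of $g$ is attained.}
Define
\begin{align*}
F(\theta)&=\E\max_{\vv\in\V}\{R(\vv)+\theta(\vv)\},
\qquad\theta\in\mathbb{R}^{\V},\\
\mathsf K&=\big\{\theta\in\mathbb{R}^{\V}\ \big|\
\text{there is }\mu\ge0\text{ with }
\theta(\vv)\ge\mu\cdot c(\vv)\text{ for all }\vv\in\V\big\}.
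\end{align*}
The function $F$ is nondecreasing, and it is $1$-Lipschitz in the maximum
norm. The set $\mathsf K$ consists of the nonnegative combinations of the
vectors $(c_\ell(\vv))_{\vv\in\V}$, $\ell\in[4n]$, and the unit vectors of
$\mathbb{R}^{\V}$. By Lemma~\ref{lem:cone},
$\mathsf K_0=\mathsf K\cap[-M,M]^{\V}$ is compact, and it contains $0$. Let
$\theta^*$ minimize $F$ on $\mathsf K_0$, and choose $\mu^*\ge0$ with
$\theta^*(\vv)\ge\mu^*\cdot c(\vv)$ for all $\vv$. Then
\[
g(\mu^*)\le F(\theta^*)\le F(0)\le M.
\]
Take any $\mu\ge0$ and put $m=\max_{\vv}\mu\cdot c(\vv)$. By
\eqref{eq:bounded} and \eqref{eq:feas}, $L(\mu,R)\ge m\ge0$. If $m>M$, then
$g(\mu)>M\ge g(\mu^*)$. If $m\le M$, then
\[
\theta(\vv)=\max\{\mu\cdot c(\vv),\,-M\}
\]
defines a point of $\mathsf K_0$. Since $R(\vv)-M\le0\le L(\mu,R)$ for
every $\vv$, we have $\max_{\vv}\{R(\vv)+\theta(\vv)\}=L(\mu,R)$. Hence
$g(\mu)=F(\theta)\ge F(\theta^*)\ge g(\mu^*)$. So $\mu^*$ minimizes $g$
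over $\mu\ge0$.

\medskip
\textit{Step 2: The TBS is fair and has utility $g(\mu^*)$.}
Let $\mu^*$ be any minimizer, let $V^*$ be the virtual user chosen by its
TBS on observing $R$, and put $\bar c=\E\,c(V^*)$. By \eqref{eq:split} and
joint continuity, $V^*$ is almost surely the only maximizer in
$L(\mu^*,R)$. Fix $d\in\mathbb{R}^{4n}$. As $\V$ is finite, a unique
maximizer remains the maximizer when $\mu^*$ is perturbed slightly. So,
almost surely,
\begin{equation}
\frac{L(\mu^*+\epsilon d,R)-L(\mu^*,R)}{\epsilon}=d\cdot c(V^*)
\label{eq:quotient}
\end{equation}
for all sufficiently small $\epsilon>0$, depending on $R$. The left side
never exceeds $\max_{\vv}|d\cdot c(\vv)|$ in absolute value. By bounded
convergence,
\[
\lim_{\epsilon\downarrow0}
\frac{g(\mu^*+\epsilon d)-g(\mu^*)}{\epsilon}=d\cdot\bar c .
\]
If $d$ is a unit vector or $d=-\mu^*$, then $\mu^*+\epsilon d\ge0$ for
$0<\epsilon\le1$, so this limit is nonnegative. The unit vectors give
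$\bar c\ge0$, and $d=-\mu^*$ gives $\mu^*\cdot\bar c\le0$. As $\mu^*\ge0$,
\begin{equation}
\bar c\ge0,\qquad \mu^*\cdot\bar c=0. \label{eq:slack}
\end{equation}
The pairs $(R_t,Q^*_t)$ are i.i.d.\ copies of $(R,V^*)$. By the strong law
of large numbers, almost surely,
\[
C_t^{Q^*}\to\bar c\ge0,\qquad
U_t^{Q^*}\to\E\,R(V^*)=g(\mu^*)-\mu^*\cdot\bar c=g(\mu^*).
\]

\medskip
\textit{Step 3: No fair strategy does better.}
Every strategy $Q$ satisfies
$R_k(Q_k)+\mu^*\cdot c(Q_k)\le L(\mu^*,R_k)$ in each slot $k$. Averaging
gives
\[
U_t^Q+\mu^*\cdot C_t^Q\le\frac1t\sum_{k=1}^t L(\mu^*,R_k).
\]
By the strong law, the right side tends to $g(\mu^*)$ almost surely. If $Q$
is fair, then $\liminf_t\mu^*\cdot C_t^Q\ge0$ almost surely, because
$\mu^*\ge0$. Therefore $\limsup_t U_t^Q\le g(\mu^*)$ almost surely.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:ties}}
\label{app:ties}

Joint continuity was used only to derive \eqref{eq:slack}. It is thus
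enough to find a tie-breaking rule whose mean slack $\bar c=\E\,c(V^*)$
satisfies \eqref{eq:slack}.

Let $\mathsf T$ be the random set of maximizers in $L(\mu^*,R)$. Let
$\mathsf C$ be the set of mean slacks of all tie-breaking rules. It is a
linear image of a finite product of simplices, so it is nonempty, compact
and convex. For small $\epsilon>0$, the left side of \eqref{eq:quotient}
now equals $\max_{\vv\in\mathsf T}d\cdot c(\vv)$. By bounded convergence,
\[
\lim_{\epsilon\downarrow0}\frac{g(\mu^*+\epsilon d)-g(\mu^*)}{\epsilon}
=\E\max_{\vv\in\mathsf T}d\cdot c(\vv)=\max_{x\in\mathsf C}d\cdot x .
\]
The last maximum is attained by the rule which picks from each set a member
with the largest $d\cdot c(\vv)$.

Let $\mathsf D$ be the convex hull of $-\mu^*$ and the unit vectors of
$\mathbb{R}^{4n}$. For $d\in\mathsf D$ and $0<\epsilon\le1$ we have
$\mu^*+\epsilon d\ge0$, so the limit above is nonnegative. Von Neumann's
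minimax theorem \cite[Corollary 37.3.2]{Roc} states that, for nonempty
compact convex subsets $\mathsf C,\mathsf D$ of a Euclidean space,
\[
\max_{x\in\mathsf C}\min_{d\in\mathsf D}d\cdot x
=\min_{d\in\mathsf D}\max_{x\in\mathsf C}d\cdot x .
\]
Hence some $\bar c\in\mathsf C$ has $d\cdot\bar c\ge0$ for all
$d\in\mathsf D$. Taking for $d$ the unit vectors and $-\mu^*$ gives
\eqref{eq:slack}. \hfill$\square$

\end{document}
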